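\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mom}[2]{[\![\,#1\,]\!]_{#2}}
\DeclareMathOperator{\sign}{sign}

\title{Square-Root Groups Suffice: The Tight Iteration Complexity of Shuffle-Exchange SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffle-Exchange SGD (SESGD) replaces the global average over $n$ workers by averages inside random groups of size $m$. On smooth non-convex problems, the best known bound for reaching squared gradient norm $\epsilon$ exceeds that of fully synchronous SGD by $O(m^{-1/2}\epsilon^{-3/2})$ iterations. We determine the complexity of SESGD with a fixed learning rate up to absolute constants, in terms of all problem parameters and of how far the global objective is from being locally quadratic. The upper bound needs only the standard assumptions and is never of larger order than the known one. When the global objective has a Lipschitz Hessian, the extra term drops to $\Theta(m^{-1}\epsilon^{-3/2})$, even with heterogeneous data and noise that has only a second moment. The number of iterations before linear speedup falls from $O(n^3/m^2)$ to $O(n+n^3/m^4)$, and SESGD matches fully synchronous SGD at every accuracy if and only if $m=\Omega(\sqrt n)$. No fixed topology of the same degree has this guarantee.
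\end{abstract}

\section{Introduction}

Data-parallel training usually averages the updates of all $n$ workers with Ring-AllReduce (Ring-SGD), which takes $2(n-1)$ sequential handshakes. Yang et al.~\cite{sesgd} proposed Shuffle-Exchange SGD (SESGD) to shorten this wait. In each iteration the workers are split at random into $k$ groups of size $m=n/k$, and models are averaged only within a group. With $m=\sqrt n$, an iteration takes $O(\sqrt n)$ handshakes. The saving is useful only if the number of iterations stays close to that of Ring-SGD, which is of order
\[
T_{\rm ring}=\frac1\epsilon+\frac1{n\epsilon^2}
\]
for squared gradient norm $\epsilon$ when problem constants are suppressed~\cite{ghadimi}.

Earlier work bounds the number of iterations in two ways. For SESGD itself, the main theorem of~\cite{sesgd} gives $O(\epsilon^{-2}+k\epsilon^{-3/2})$, with no speedup in $n$. For decentralized SGD in general, \cite{lian,koloskova} prove linear speedup, \cite{moshpit} analyzes averaging in random groups, and \cite{spectrum} refines the dependence on a fixed topology. The best bound we know that applies to SESGD is that of Epidemic Learning~\cite{epidemic}, namely $O(T_{\rm ring}+m^{-1/2}\epsilon^{-3/2})$. It is of order $T_{\rm ring}$ for all $\epsilon$ only when $m=\Omega(n)$.

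However, these analyses charge the entire disagreement among workers as an error in the average gradient. Under shuffling most of this error cancels. The model that a worker receives depends on who that worker is only through the weight $1/m$ of its own contribution, although the disagreement is of order $1/\sqrt m$.

In this paper we quantify the cancellation and show that the remaining terms are necessary. Our contributions are as follows.
\begin{enumerate}
\item We prove matching upper and lower bounds for unmodified SESGD with a fixed learning rate (Theorem~\ref{thm:main}). Neither bounded gradients nor higher noise moments are assumed.
\item For a global objective with Lipschitz Hessian, the complexity is $\Theta(T_{\rm ring}+m^{-1}\epsilon^{-3/2})$. Hence $\sqrt n$ is the exact order of the smallest group size that matches Ring-SGD (Corollary~\ref{cor:main}).
\item We identify the source of the gain. With any fixed topology of the same degree, the term $m^{-1/2}\epsilon^{-3/2}$ returns (Proposition~\ref{prop:static}). If each worker instead leaves itself out of its group average, the extra term becomes $m^{-1/2}\epsilon^{-5/4}$.
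\end{enumerate}

\section{Background And Motivation}

This section recalls the known guarantees and locates the step at which they lose. Worker $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, the objective is $f=\frac1n\sum_if_i$, and $\bar x_t$ is the mean of the local models $x_{i,t}$. As in~\cite{sesgd}, the error after $T$ iterations is
\[
R_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x_t)\|^2 .
\]

\subsection{Known Guarantees}

Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the noise variance, and $M$ a bound on both noise and heterogeneity (see Section~\ref{sec:guarantee}). The theorem of~\cite{sesgd} gives $R_T\le\epsilon$ after
\[
O\Big(\frac{L\Delta M^2}{\epsilon^2}+\frac{kL\Delta M}{\epsilon^{3/2}}\Big)
\]
iterations. SESGD is the case of EL-Oracle~\cite{epidemic} in which the random regular graph is a union of cliques. Theorem~1 and Remark~1 of that paper therefore improve the count to
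\begin{equation}\label{eq:el}
O\Big(\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{\Delta M}{\epsilon^{3/2}}\cdot\frac{L}{\sqrt m}\Big).
\end{equation}

Other algorithms, such as DeTAG~\cite{detag} and MG-DSGD~\cite{mgdsgd}, come within logarithmic factors of $T_{\rm ring}$ on well-connected graphs by using several communication rounds per model update. Our subject is SESGD, which uses one.

\subsection{Overhead of Partial Averaging}

The mean model moves along $G_t=\frac1n\sum_i\nabla f_i(x_{i,t})$, up to sampling noise. The error in this direction has two parts:
\begin{equation}\label{eq:split}
G_t-\nabla f(\bar x_t)=
\underbrace{\frac1n\sum_i(\nabla f_i-\nabla f)(x_{i,t})}_{\delta_t^{\rm het}}
+\underbrace{\frac1n\sum_i\nabla f(x_{i,t})-\nabla f(\bar x_t)}_{\delta_t^{\rm cur}} .
\end{equation}
With learning rate $\eta$, the local models differ by about $\eta M/\sqrt m$. Multiplying this by $L$ gives the estimate behind~\eqref{eq:el}.

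It is known from Local SGD that a Lipschitz Hessian makes terms like $\delta^{\rm cur}_t$ quadratic in the disagreement~\cite{glasgow,patel}. Those analyses assume fourth moments of the noise, which we avoid. The term $\delta^{\rm het}_t$ is the main obstacle. On a fixed topology it causes a first-order bias even for quadratic losses, as the expansions in~\cite{versini} show. Teleportation~\cite{teleport} hands models to freshly sampled workers, so that heterogeneity enters its bound in the same way as noise, but that bound still has a term of first order in the disagreement. We show that ordinary shuffling already reduces $\delta^{\rm het}_t$ to $O(L\eta M/m)$, with no condition on the Hessians of the $f_i$ beyond $L$-smoothness.

\section{Shuffle-Exchange SGD}

This section describes the algorithm, a variant that isolates the role of the self-weight, and the guarantees.

\subsection{Shuffle-Exchange}

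Fix an integer $q$ with $2\le q\le n/2$. Let $W$ be an $n\times n$ doubly stochastic matrix with entries in $\{0,1/q\}$ and constant diagonal $\beta\in\{0,1/q\}$. We call its indices \emph{seats} and $\beta$ the \emph{self-weight}. All workers start at $x_0$. In iteration $t$, worker $i$ computes a stochastic gradient $g_{i,t}$ at $x_{i,t}$. An independent uniform permutation $\pi_t$ then puts worker $\pi_t(a)$ in seat $a$, and
\begin{equation}\label{eq:update}
y_{i,t}=x_{i,t}-\eta g_{i,t},\qquad
x_{\pi_t(a),t+1}=\sum_bW_{ab}\,y_{\pi_t(b),t}.
\end{equation}
SESGD with $1<k<n$ groups is the case in which $W$ has $k$ constant diagonal blocks, so that $q=m$ and $\beta=1/m$. (The case $k=1$ is Ring-SGD.) EL-Oracle on a randomly relabelled regular graph of degree $q-1$ also has this form, with $\beta=1/q$.

\subsection{Self-Weight Correction}

After the group all-reduce, worker $i$ knows the mean $y_S$ of its group $S$ and its own $y_{i,t}$. If $m\ge3$, it can therefore set
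\[
x_{i,t+1}=\frac{m\,y_S-y_{i,t}}{m-1}
\]
without further communication. We call this \emph{leave-one-out SESGD}. It is the case $q=m-1$, $\beta=0$ of~\eqref{eq:update}.

\subsection{Convergence Guarantee}\label{sec:guarantee}

Let $L,\Delta,M>0$ and $0\le\sigma\le M$. Let $\mathcal F_t$ be the history before iteration $t$. We assume the following.
\begin{enumerate}
\item (Unbiased) Given $\mathcal F_t$, the errors $\xi_{i,t}=g_{i,t}-\nabla f_i(x_{i,t})$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.
\item ($L$-smooth) Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\item (Bounded heterogeneity) For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le M^2$.
\end{enumerate}
These are the assumptions of~\cite{epidemic}. The bound $\E\|g\|^2\le M^2$ on stochastic gradients, which the proof in~\cite{sesgd} uses, implies the moment bounds in 1 and 3 with $\sigma=M$.

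Call a pair $\ell,H\ge0$ \emph{admissible} for $f$ if for every $x$ there is a matrix $A_x$ with $\|A_x\|\le L$ and
\begin{equation}\label{eq:adm}
\|\nabla f(x+u)-\nabla f(x)-A_xu\|\le\ell\|u\|+H\|u\|^2\qquad\text{for all }u.
\end{equation}
Such a pair always exists. Taking $A_x=0$ shows that $(L_f,0)$ is admissible, where $L_f\le L$ is the smoothness constant of $f$ alone. If $\nabla^2f$ is $2H$-Lipschitz, then $(0,H)$ is admissible. The definition combines third-order smoothness with a near-quadratic condition in the spirit of~\cite{nearquad}, and it concerns only the global objective.

Let $\mathcal P$ be the class of problems that satisfy Assumptions 1--3 and admit a given pair $(\ell,H)$. Put
\[
\omega(r)=\min\{Lr,\ \ell r+Hr^2\},\qquad
\Phi(\eta)=\frac{L\eta\sigma^2}{n}+(\beta L\eta M)^2+\omega\Big(\frac{\eta M}{\sqrt q}\Big)^2 .
\]
The symbols $c,c_0,c_1,C$ denote positive absolute constants, and $c,C$ may change from line to line. All proofs are in Appendix~\ref{app}.

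\begin{lemma}\label{lem:upper}
For every problem in $\mathcal P$, every $\eta\le1/(16L)$ and every $T\ge1$, iteration~\eqref{eq:update} satisfies
\[
R_T\le\frac{2\Delta}{\eta T}+C\Big(\Phi(\eta)+\frac{L^2\eta^2M^2}{qn}+\frac{L^4\eta^4\sigma^2}{q^2}\Big).
\]
If $\beta=1/q$, each of the last two terms in the parentheses is at most $\Phi(\eta)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $\eta>0$ and $T\ge1$, there is a one-dimensional problem in $\mathcal P$ on which iteration~\eqref{eq:update} satisfies
\[
R_T\ge c\min\Big\{L\Delta,\ \frac{\Delta}{\eta T}+\Phi(\eta)\Big\}.
\]
If $\eta\ge2/L$, there is one with $R_T\ge2L\Delta$.
\end{lemma}

\begin{theorem}\label{thm:main}
Consider SESGD with groups of size $2\le m\le n/2$. For $\epsilon>0$, let
\[
L_\epsilon=\min\{L,\ \ell+\sqrt H\,\epsilon^{1/4}\},\qquad
T_\star=\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{n\epsilon^2}
+\frac{\Delta M}{\epsilon^{3/2}}\Big(\frac Lm+\frac{L_\epsilon}{\sqrt m}\Big).
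\]
\begin{enumerate}
\item[(a)] With the fixed learning rate $\eta=c_0\Delta/(\epsilon T_\star)$, every problem in $\mathcal P$ has $R_T\le\epsilon$ for all $T\ge4T_\star/c_0$.
\item[(b)] Let $\epsilon\le c_1L\Delta$. If some fixed learning rate gives $R_T\le\epsilon$ on every problem in $\mathcal P$, then $T\ge c_1T_\star$.
\end{enumerate}
Both parts hold for every rule~\eqref{eq:update} with $\beta=1/q$, with $q$ in place of $m$.
\end{theorem}

The \emph{iteration complexity} of a method is the least $T$ for which some fixed learning rate gives $R_T\le\epsilon$ on all of $\mathcal P$.

\begin{corollary}\label{cor:main}
Let $\ell=0$, as for an objective with Lipschitz Hessian, and treat $L,\Delta,\sigma,M,H>0$ as constants. There is $\epsilon_0>0$, depending only on these, such that for $\epsilon\le\epsilon_0$ the iteration complexity is
\begin{align*}
&\Theta(T_{\rm ring})&&\text{for Ring-SGD},\\
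&\Theta\big(T_{\rm ring}+m^{-1}\epsilon^{-3/2}\big)&&\text{for SESGD},\\
&\Theta\big(T_{\rm ring}+m^{-1/2}\epsilon^{-5/4}\big)&&\text{for leave-one-out SESGD}.
\end{align*}
The supremum over $\epsilon\le\epsilon_0$ of the ratio of the second to the first is $\Theta(1+\sqrt n/m)$.
\end{corollary}

\begin{proposition}\label{prop:static}
Let $2\le q\le n/2$, and let $W$ be any doubly stochastic matrix with at most $q$ nonzero entries per row. Run~\eqref{eq:update} without shuffling. For every $\eta<2/L$, there is a problem in $\mathcal P$ with quadratic $f$ such that
\[
\lim_{T\to\infty}R_T\ge cL^2\eta^2M^2/q .
\]
Consequently, if $\epsilon<L\Delta$ and a fixed learning rate gives $R_T\le\epsilon$ on $\mathcal P$ for all $T\ge T_0$, then $T_0\ge cL\Delta M/(\sqrt q\,\epsilon^{3/2})$.
\end{proposition}

\section{Results Analysis}

Table~\ref{tab} compares the guarantees. Transient iterations are those needed before the tuned error is $O(1/\sqrt{nT})$. They are found by asking when $1/(n\epsilon^2)$ dominates the other terms.

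\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Iterations & Transient iterations & At $m=\sqrt n$\\
\midrule
SESGD~\cite{sesgd} & $O(\epsilon^{-2}+k\epsilon^{-3/2})$ & no speedup shown & --\\
SESGD, by~\cite{epidemic} & $O(T_{\rm ring}+m^{-1/2}\epsilon^{-3/2})$ & $n^3/m^2$ & $n^2$\\
SESGD, this paper & $\Theta(T_{\rm ring}+m^{-1}\epsilon^{-3/2})$ & $n+n^3/m^4$ & $n$\\
Leave-one-out, this paper & $\Theta(T_{\rm ring}+m^{-1/2}\epsilon^{-5/4})$ & $n+n^{5/3}/m^{4/3}$ & $n$\\
Ring-SGD & $\Theta(T_{\rm ring})$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude when $f$ has a Lipschitz Hessian. The first two rows do not use this property.}
\label{tab}
\end{table}

\paragraph{Comparison of convergence.}
Theorem~\ref{thm:main} replaces the coefficient $L/\sqrt m$ in~\eqref{eq:el} by $L/m+L_\epsilon/\sqrt m$. Under Assumptions 1--3 alone, one may take $L_\epsilon=L_f$. This already gains a factor of up to $\sqrt m$ when the objective is smoother than the worst local loss. With a Lipschitz Hessian, $L_\epsilon=O(\epsilon^{1/4})$. In the worst case $\ell=L$, our upper bound has the same order as~\eqref{eq:el}, and part~(b) proves that no improvement is possible there.

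\paragraph{Comparison of handshakes.}
In the setting of Corollary~\ref{cor:main}, groups of size $\sqrt n$ need the same order of iterations as Ring-SGD at every accuracy $\epsilon\le\epsilon_0$. The total number of sequential handshakes therefore falls by a factor $\Theta(\sqrt n)$. With $m=o(\sqrt n)$, the iteration count is larger by an unbounded factor when $\epsilon$ is of order $1/n$.

\paragraph{Scope.}
The bounds concern the mean model, which SESGD obtains in its final global all-reduce. The bound of~\cite{epidemic} also covers individual local models, and we claim no improvement for those. Our lower bounds are for the stated iterations with a fixed learning rate. We have not optimized the absolute constants, and we report no experiments.

\section{Conclusion}

We determined the iteration complexity of SESGD with a fixed learning rate. Under shuffling, the bias from heterogeneous data is governed by the self-weight $1/m$. The larger disagreement, of order $1/\sqrt m$, matters only through the non-quadratic part of the global objective. For objectives with Lipschitz Hessian, groups of size $\sqrt n$ are necessary and sufficient to match Ring-SGD.

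\section*{Broader Impact}

This work is theoretical. It may help in choosing group sizes for training over high-latency networks.

\appendix
\section{Convergence Guarantee}\label{app}

For an array $v=(v_1,\dots,v_n)$ of vectors, write $|v|_p=(\frac1n\sum_i\|v_i\|^p)^{1/p}$, so that $|v|_1\le|v|_2$. The array is \emph{centered} if $\sum_iv_i=0$. The operator $\Pi$ subtracts the mean. Its norm is at most $1$ for $|\cdot|_2$ and at most $2$ for $|\cdot|_1$. For a random scalar or vector $Z$, write $\mom Zp=(\E\|Z\|^p)^{1/p}$.

For a uniform permutation $\pi$, define $P$ by $(Pv)_{\pi(a)}=\sum_bW_{ab}v_{\pi(b)}$, and let $P_t$ correspond to $\pi_t$. Since $P$ is doubly stochastic, it preserves the mean and does not increase $|\cdot|_1$ or $|\cdot|_2$.

\subsection{One Shuffle}

\begin{lemma}\label{lem:moments}
Let $v$ be a fixed centered array. If $0\le w_b\le1/q$ and $\sum_bw_b\le1$, then $\E\|\sum_bw_bv_{\pi(b)}\|^2\le|v|_2^2/q$. Moreover,
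\[
\E|Pv|_2^2\le\frac{|v|_2^2}{q},\qquad
\E|Pv|_2^4\le\min\Big\{\frac12,\frac9{q^2}\Big\}|v|_2^4 .
\]
\end{lemma}

\begin{proof}
For $b\ne b'$ we have $\E\langle v_{\pi(b)},v_{\pi(b')}\rangle=-|v|_2^2/(n-1)\le0$. Together with $\sum_bw_b^2\le1/q$, this proves both second-moment bounds. Put $Z=|Pv|_2^2$. Since $Z\le|v|_2^2$, we get $\E Z^2\le|v|_2^4/q\le|v|_2^4/2$.

Let $Z^{ab}$ be the value of $Z$ after the occupants of seats $a$ and $b$ are exchanged. The random transposition walk has spectral gap $2/n$~\cite{ds}. Equivalently, every real function $Z$ of a uniform permutation satisfies
\[
\operatorname{Var}Z\le\frac1{4n}\sum_{a,b}\E(Z-Z^{ab})^2=\frac1{2n}\sum_{a,b}\E(Z-Z^{ab})_+^2,
\]
where the sums run over ordered pairs. Two columns of $W$ have squared Euclidean distance at most $2/q$. By the triangle inequality,
\[
(Z-Z^{ab})_+^2\le4Z\big(\sqrt Z-\sqrt{Z^{ab}}\big)^2\le\frac{8Z}{qn}\|v_{\pi(a)}-v_{\pi(b)}\|^2 .
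\]
As $\sum_{a,b}\|v_{\pi(a)}-v_{\pi(b)}\|^2=2n^2|v|_2^2$, we obtain $\operatorname{Var}Z\le8|v|_2^2\,\E Z/q\le8|v|_2^4/q^2$. Adding $(\E Z)^2$ completes the proof.
\end{proof}

The next lemma is the main cancellation. Its proof adapts the second-moment argument for stable learning algorithms~\cite{be,fv} to random permutations.

\begin{lemma}\label{lem:decouple}
Let $\phi_1,\dots,\phi_n:\mathbb R^d\to\mathbb R^d$ satisfy $\sum_i\phi_i\equiv0$ and $\phi_i(0)=0$. Suppose each $\phi_i-\phi_j$ is $2L$-Lipschitz. Then every fixed centered array $v$ satisfies
\[
\mom{\tfrac1n\textstyle\sum_i\phi_i((Pv)_i)}2\le2L\Big(\beta+\frac4{\sqrt{qn}}\Big)|v|_2 .
\]
\end{lemma}

\begin{proof}
By scaling, assume $2L=1$ and $|v|_2=1$. For a set $S$ of seats, put $z_a^S=\sum_{b\notin S}W_{ab}v_{\pi(b)}$. Put also $\phi_{ab}=\phi_{\pi(a)}-\phi_{\pi(b)}$. Because $\sum_i\phi_i\equiv0$, the vector to be bounded is
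\[
F=\frac1{n^2}\sum_{a\ne b}\phi_{ab}(z_a^\emptyset).
\]
Let $U_{ab}=\phi_{ab}(z_a^{\{a,b\}})$ and $U=n^{-2}\sum_{a\ne b}U_{ab}$. Since $\mom{v_{\pi(b)}}2=1$ for every $b$,
\[
\mom{F-U}2\le\frac1{n^2}\sum_{a\ne b}(W_{aa}+W_{ab})\le\beta+\frac1n .
\]

We now expand $\E\|U\|^2$. First let $S=\{a,b,a',b'\}$ consist of four distinct seats, and put $V=\phi_{ab}(z_a^S)$ and $V'=\phi_{a'b'}(z_{a'}^S)$. Exchanging the occupants of $a$ and $b$ preserves the law of $\pi$. It changes the signs of $U_{ab}$ and $V$ and leaves $V'$ unchanged. Hence $\E\langle U_{ab},V'\rangle=\E\langle V,V'\rangle=0$. In the same way $\E\langle V,U_{a'b'}\rangle=0$. By Cauchy--Schwarz,
\begin{align*}
\E\langle U_{ab},U_{a'b'}\rangle&=\E\langle U_{ab}-V,\ U_{a'b'}-V'\rangle\\
&\le(W_{aa'}+W_{ab'})(W_{a'a}+W_{a'b})\le\frac2q(W_{aa'}+W_{ab'}).
\end{align*}
These quadruples contribute at most $4/(qn)$ to $\E\|U\|^2$.

There are at most $4n^3$ quadruples in which $\{a,b\}$ meets $\{a',b'\}$. Each has expected inner product at most $1/q$, because $\E\|U_{ab}\|^2\le\E\|z_a^{\{a,b\}}\|^2\le1/q$ by Lemma~\ref{lem:moments}. Thus $\E\|U\|^2\le8/(qn)$. The claim follows from $1/n\le1/\sqrt{qn}$ and $1+\sqrt8\le4$.
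\end{proof}

\subsection{Disagreement Among Workers}

In this subsection $\gamma=L\eta\le1/16$. Define the arrays
\[
e_t=(x_{i,t}-\bar x_t)_i,\qquad h_t=(\nabla f_i(\bar x_t)-\nabla f(\bar x_t))_i .
\]
There are $\mathcal F_t$-measurable matrices $B_{i,t}$, of rank at most one and norm at most $L$, with $B_{i,t}e_{i,t}=\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)$. Let $B_t$ apply them entrywise, and put $D_t=I-\eta\Pi B_t$. Then $e_0=0$ and
\begin{equation}\label{eq:rec}
\Pi y_t=D_te_t-\eta\Pi(h_t+\xi_t),\qquad e_{t+1}=P_t\Pi y_t .
\end{equation}
The map $D_t$ sends centered arrays to centered arrays. Its norm is at most $1+\gamma$ for $|\cdot|_2$ and at most $1+2\gamma$ for $|\cdot|_1$.

\begin{lemma}\label{lem:consensus}
For all $t$, $\mom{|\Pi y_t|_2}2\le6\eta M$ and $\mom{|e_t|_2}2\le6\eta M/\sqrt q$.
\end{lemma}

\begin{proof}
We have $\E|h_t+\xi_t|_2^2\le2M^2$. If the bound on $e_t$ holds, then~\eqref{eq:rec} gives
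\[
\mom{|\Pi y_t|_2}2\le\Big(\frac{17}{16}\cdot\frac6{\sqrt2}+\sqrt2\Big)\eta M\le6\eta M .
\]
Lemma~\ref{lem:moments}, applied conditionally on $y_t$, then gives the bound on $e_{t+1}$.
\end{proof}

The quadratic term in~\eqref{eq:adm} calls for a fourth moment of $e_t$, which may be infinite. We therefore separate the contribution of very large noise values and measure it in $|\cdot|_1$.

\begin{lemma}\label{lem:tails}
For each $t$ there are random arrays $u,w$ with $e_t=u+w$ and
\[
\mom{|u|_2}4\le\frac{400\,\eta M}{\sqrt q},\qquad
L^2\,\E|w|_1^2\le C\sigma^2\Big(\frac\gamma n+\frac{\gamma^4}{q^2}\Big).
\]
\end{lemma}

\begin{proof}
For $0\le j<t$, write $t_j=t-1-j$. Unrolling~\eqref{eq:rec} gives
\[
e_t=-\eta\sum_{j=0}^{t-1}K_j(h_{t_j}+\xi_{t_j}),\qquad
K_j=(P_{t-1}D_{t-1})\cdots(P_{t-j}D_{t-j})P_{t_j}\Pi ,
\]
with $K_0=P_{t-1}\Pi$. Let $v$ be any array determined before $\pi_{t_j}$ is drawn. In $K_jv$, each shuffle acts on a centered array that is independent of that shuffle. Lemma~\ref{lem:moments} and the norm bounds above give
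\begin{align}
\mom{|K_jv|_2}2&\le q^{-(j+1)/2}(1+\gamma)^j\,\mom{|v|_2}2,\label{eq:k2}\\
\mom{|K_jv|_2}4&\le\sqrt{3/q}\;(0.9)^j\,\mom{|v|_2}4,\label{eq:k4}\\
|K_jv|_1&\le2(1+2\gamma)^j|v|_1 .\label{eq:k1}
\end{align}
For~\eqref{eq:k4} we used the factor $9/q^2$ at the first shuffle, the factor $1/2$ at the later ones, and $2^{-1/4}\cdot17/16<0.9$.

Set $\tau_j=\sigma\sqrt n\,(j+1)^2$. Write $\xi_{t_j}=\xi'_j+\xi''_j$, where the array $\xi'_j$ keeps the entries of norm at most $\tau_j$ and $\xi''_j$ keeps the others. Define
\[
u=-\eta\sum_jK_j(h_{t_j}+\xi'_j),\qquad w=-\eta\sum_jK_j\xi''_j .
\]

\emph{The array $u$.} Given $\mathcal F_{t_j}$, the variable $|\xi'_j|_2^2$ has mean at most $\sigma^2$. By independence across workers, its variance is at most $\tau_j^2\sigma^2/n$. Hence $\E|\xi'_j|_2^4\le2\sigma^4(j+1)^4$, and so $\mom{|h_{t_j}+\xi'_j|_2}4\le2.2M(j+1)$. The first claim follows from~\eqref{eq:k4} and $\sum_{j\ge0}(j+1)(0.9)^j=100$.

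\emph{The array $w$.} If $\sigma=0$, then $w=0$. Otherwise put $N_j=|\xi''_j|_1$. Then
\[
\E[N_j\mid\mathcal F_{t_j}]\le\frac{\sigma^2}{\tau_j}=\frac{\sigma}{\sqrt n\,(j+1)^2},\qquad
\operatorname{Var}(N_j\mid\mathcal F_{t_j})\le\frac{\sigma^2}n .
\]
The variables $N_j-\E[N_j\mid\mathcal F_{t_j}]$ are martingale differences in time order, so they are orthogonal. With $\lambda=\lceil\log_qn\rceil$, this gives
\[
\mom{\textstyle\sum_{j<\min\{\lambda,t\}}N_j}2\le(2+\sqrt\lambda)\frac\sigma{\sqrt n}\le3\sigma\sqrt{\lambda/n}.
\]
Use~\eqref{eq:k1} for $j<\lambda$. For $j\ge\lambda$, use~\eqref{eq:k2} and
$\sum_{j\ge\lambda}q^{-(j+1)/2}(1+\gamma)^j\le3\exp(\gamma\lambda)/\sqrt n$.
Together these yield $\mom{|w|_1}2\le9\eta\sigma\exp(2\gamma\lambda)\sqrt{\lambda/n}$, that is,
\[
L^2\,\E|w|_1^2\le81\sigma^2\,\frac{\gamma^2\lambda\exp(4\gamma\lambda)}n .
\]
If $\gamma\lambda\le1$, the fraction is at most $\exp(4)\gamma/n$. Otherwise $\lambda>16$, $\gamma^2\le\gamma^4\lambda^2$ and $n\ge q^{\lambda-1}\ge q^22^{\lambda-3}$. The fraction is then at most
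\[
\frac{8\gamma^4}{q^2}\,\lambda^3\Big(\frac{\exp(1/4)}2\Big)^{\lambda}\le\frac{C\gamma^4}{q^2}.\qedhere
\]
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Averaging preserves the mean, so $\bar x_{t+1}=\bar y_t=\bar x_t-\eta(G_t+\bar\xi_t)$. By smoothness, Assumption 1 and $L\eta\le1$,
\begin{align*}
\E[f(\bar x_{t+1})\mid\mathcal F_t]
&\le f(\bar x_t)-\eta\langle\nabla f(\bar x_t),G_t\rangle+\frac{L\eta^2}2\Big(\|G_t\|^2+\frac{\sigma^2}n\Big)\\
&\le f(\bar x_t)-\frac\eta2\|\nabla f(\bar x_t)\|^2+\frac\eta2\|G_t-\nabla f(\bar x_t)\|^2+\frac{L\eta^2\sigma^2}{2n}.
\end{align*}
Summing over $t$ and using~\eqref{eq:split},
\begin{equation}\label{eq:descent}
R_T\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}n+\max_{t<T}\E\|\delta^{\rm het}_t+\delta^{\rm cur}_t\|^2 .
\end{equation}

Both errors vanish at $t=0$. To bound $\delta^{\rm het}_{t+1}$, condition on $y_t$ and apply Lemma~\ref{lem:decouple} with
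\[
v=\Pi y_t,\qquad
\phi_i(z)=(\nabla f_i-\nabla f)(\bar y_t+z)-(\nabla f_i-\nabla f)(\bar y_t).
\]
The subtracted constants sum to zero over $i$. With Lemma~\ref{lem:consensus} we get
\begin{equation}\label{eq:het}
\mom{\delta^{\rm het}_{t+1}}2\le12L\eta M\Big(\beta+\frac4{\sqrt{qn}}\Big).
\end{equation}

For $\delta^{\rm cur}_t$, put $r=\eta M/\sqrt q$. Smoothness and Lemma~\ref{lem:consensus} give $\mom{\delta^{\rm cur}_t}2\le6Lr$. For a second bound, let
\[
\rho(z)=\nabla f(\bar x_t+z)-\nabla f(\bar x_t)-A_{\bar x_t}z,
\]
which is $2L$-Lipschitz. Since $e_t$ is centered, $\delta^{\rm cur}_t=\frac1n\sum_i\rho(u_i+w_i)$, with $u,w$ from Lemma~\ref{lem:tails}. By~\eqref{eq:adm},
\[
\|\delta^{\rm cur}_t\|\le\ell|u|_2+H|u|_2^2+2L|w|_1 .
\]
Taking the better of the two bounds gives
\begin{equation}\label{eq:cur}
\E\|\delta^{\rm cur}_t\|^2\le C\Big(\omega(r)^2+\frac{L\eta\sigma^2}n+\frac{L^4\eta^4\sigma^2}{q^2}\Big).
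\end{equation}
Substituting~\eqref{eq:het} and~\eqref{eq:cur} into~\eqref{eq:descent} proves the inequality. The last statement of the lemma follows from $q\le n$, $L\eta\le1$ and $\sigma\le M$.
\end{proof}

\subsection{Lower Bound}

From now on $d=1$, and $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ for arrays. Let $s$ have $\lfloor n/2\rfloor$ entries equal to $+1$, as many equal to $-1$, and one zero if $n$ is odd. Since $n\ge4$, we have $\nu:=\langle s,s\rangle\ge4/5$. For a uniform $q$-subset $S$ of the workers, let $v_S$ be the mean of $v$ over $S$, and put $\kappa=\E|s_S|$. We claim that
\begin{equation}\label{eq:kappa}
\frac1{7\sqrt q}\le\kappa\le\nu .
\end{equation}
The upper bound is the triangle inequality. For the lower bound, note that
\[
\E s_S^2=\frac{\nu(n-q)}{q(n-1)}\ge\frac2{5q}.
\]
By~\cite[Theorem 4]{hoeffding}, a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Hence $\E s_S^4\le3/q^2$. H\"older's inequality gives $\kappa\ge(\E s_S^2)^{3/2}/(\E s_S^4)^{1/2}\ge1/(7\sqrt q)$.

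\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We give one problem for each term. If $f$ is an $L$-smooth quadratic, every pair $(\ell,H)$ is admissible. Gradients are exact except in Step 2.

\emph{Step 1: the optimization term.}
Take all $f_i(x)=\mu_0x^2/2$ with $0<\mu_0\le L$, and $x_0^2=2\Delta/\mu_0$. Then $f'(\bar x_t)^2=2\mu_0\Delta(1-\eta\mu_0)^{2t}$. If $\eta\ge2/L$, the choice $\mu_0=L$ gives $R_T\ge2L\Delta$. For any $\eta$, the choice $\mu_0=\min\{L,1/(4\eta T)\}$ gives $(1-\eta\mu_0)^{2t}\ge1/2$ for $t<T$, so
\begin{equation}\label{eq:opt}
R_T\ge\min\Big\{L\Delta,\frac\Delta{4\eta T}\Big\}.
\end{equation}
Put $\mu=L/2000$. These bounds prove the lemma when $\eta\ge2/L$ or $\eta\mu T<1$. We may therefore assume
\[
\eta\mu\le1/1000,\qquad\eta\mu T\ge1,
\]
and in particular $T\ge1000$. The remaining problems start at $x_0=0$, which minimizes $f$.

\emph{Step 2: the noise term.}
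Take all $f_i(x)=\mu x^2/2$, with independent uniform noise in $\{-\sigma,\sigma\}$. For $t\ge T/2$,
\[
\E\bar x_t^2=\frac{\eta^2\sigma^2}n\sum_{j<t}(1-\eta\mu)^{2j}\ge\big(1-\exp(-1)\big)\frac{\eta\sigma^2}{2\mu n}.
\]
At least a third of the indices $t<T$ satisfy $t\ge T/2$. Hence $R_T\ge\mu\eta\sigma^2/(10n)$.

\emph{Step 3: a persistent bias forces an error.}
Suppose that $|f'(x)|\ge\mu|x|/2$ for all $x$, and that for some $b\ge0$ and all $t$,
\begin{equation}\label{eq:drift}
\E G_t\ge b_t-2\mu\E|\bar x_t|,\qquad b_t\ge0,\qquad b_t+b_{t+1}\ge b .
\end{equation}
We show that $R_T\ge b^2/900$. Let $A=\frac1T\sum_{t<T}\E|\bar x_t|$. For $j<T$, the identity $\sum_{t<j}\E G_t=-\E\bar x_j/\eta$ gives
\[
\lfloor j/2\rfloor\,b\le\E|\bar x_j|/\eta+2\mu TA .
\]
Averaging over $0\le j<T$ gives $Tb/5\le A/\eta+2\mu TA\le3\mu TA$. By Jensen's inequality, $R_T\ge(\mu A/2)^2\ge b^2/900$.

\emph{Step 4: the curvature term.}
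As in the Local SGD lower bounds of~\cite{glasgow}, we use an objective whose curvature differs on the two sides of its minimizer. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(x)=\min\{\mu/2,\ell+Hx\}$ for $x>0$. Set
\[
f'(x)=\mu x+\psi(x),\qquad f_i'(x)=f'(x)+Ms_i .
\]
The slopes of $f'$ lie in $[\mu/2,3\mu/2]$, so Assumptions 1--3 hold and $|f'(x)|\ge\mu|x|/2$. Also $\psi(x)=\min\{\mu/2,\ell\}|x|+\psi_2(x)$, where $\psi_2'$ is $H$-Lipschitz and $|\psi_2'|\le\mu/2$. Thus~\eqref{eq:adm} holds with $A_x=\mu+\psi_2'(x)$.

Let $\alpha_t=\E|e_t|_1$. We have $G_t=\mu\bar x_t+\frac1n\sum_i\psi(x_{i,t})$. Since $\psi$ is even, convex and $\mu/2$-Lipschitz,
\[
\E G_t\ge\psi(\alpha_t)-\tfrac32\mu\E|\bar x_t| .
\]
It remains to bound $\alpha_t$ from below. Consider the linear functional $y\mapsto\E[(y_S-\bar y)\sign(s_S)]$. It is invariant under permutations that preserve $s$, and it changes sign under those that send $s$ to $-s$. It is therefore a multiple of $\langle y,s\rangle$. Evaluating at $y=s$ shows that the multiple is $\kappa/\nu$. Each seat averages a uniform $q$-subset of the workers, so
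\[
\E\big[\,|e_{t+1}|_1\mid y_t\big]\ge\frac\kappa\nu\,|\langle y_t,s\rangle| .
\]
The map $x\mapsto x-\eta f'(x)$ is $1$-Lipschitz and $s$ is centered. Hence $|\langle y_t,s\rangle|\ge\eta M\nu-|e_t|_1$. By~\eqref{eq:kappa},
\[
\alpha_t+\alpha_{t+1}\ge\kappa\eta M\ge\frac{\eta M}{7\sqrt q}.
\]
So~\eqref{eq:drift} holds with $b_t=\psi(\alpha_t)$ and $b=\psi(\eta M/(14\sqrt q))$. Finally, $\psi(r)\ge\frac r2\min\{\mu/2,\ell+Hr/2\}$ for $r\ge0$, which gives $b\ge c\,\omega(\eta M/\sqrt q)$. Step 3 yields $R_T\ge c\,\omega(\eta M/\sqrt q)^2$.

\emph{Step 5: the self-weight term.}
Only the case $\beta=1/q$ needs proof. Set
\[
\chi(x)=\frac M3\Big(\sin\frac{3\mu x}M-2\Big),\qquad f_i'(x)=\mu x+s_i\chi(x).
\]
Then $f'(x)=\mu x$. Moreover $-M\le\chi\le-M/3$, $|\chi'|\le\mu=\chi'(0)$ and $|\chi''|\le3\mu^2/M$. The problem lies in $\mathcal P$, and each $f_i$ is $2\mu$-smooth. Lemma~\ref{lem:consensus}, with $2\mu$ in place of $L$, gives $\E|e_t|_2^2\le36\eta^2M^2/q$.

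Put $p_t=\E\langle s,e_t\rangle$. In $G_t=\mu\bar x_t+\frac1n\sum_is_i\chi(x_{i,t})$, replace $\chi(x_{i,t})$ by $\chi(e_{i,t})$ at a cost of $\mu|\bar x_t|$, and then expand $\chi$ at zero. This gives
\[
\E G_t\ge\mu p_t-\frac{3\mu^2}{2M}\E|e_t|_2^2-2\mu\E|\bar x_t|
\ge\mu p_t-\frac{54\mu^2\eta^2M}q-2\mu\E|\bar x_t| .
\]
The matrix $\E P$ has diagonal entries $\beta$ and off-diagonal entries $(1-\beta)/(n-1)$. It multiplies centered arrays by $\beta'=(n\beta-1)/(n-1)\ge1/(2q)$. Therefore
\[
p_{t+1}=\beta'\,\E\langle s,y_t\rangle\ge\beta'\big((1-\eta\mu)p_t+\eta\nu M/3\big).
\]
Since $p_0=0$, induction gives $p_t\ge2\eta M/(15q)$ for $t\ge1$. We also have $54\mu\eta\le1/15$ and $G_0=0$. So~\eqref{eq:drift} holds with $b_0=0$ and $b_t=b=\mu\eta M/(15q)$ for $t\ge1$. Step 3 yields $R_T\ge c(\beta L\eta M)^2$.

The largest of the bounds from Steps 1, 2, 4 and 5 is at least a quarter of their sum. This proves the lemma.
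\end{proof}

\subsection{Iteration Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r\ge0$, put $z=L_\epsilon r/\sqrt\epsilon$. We first check that
\begin{equation}\label{eq:omega}
\omega(r)\le2z\sqrt\epsilon\quad\text{if }z\le1,\qquad
\omega(r)\ge z\sqrt\epsilon/2\quad\text{if }z\ge2 .
\end{equation}
If $L_\epsilon=L$, then $\omega(r)\le Lr=z\sqrt\epsilon$. Otherwise $\omega(r)\le\ell r+Hr^2\le(z+z^2)\sqrt\epsilon$. This proves the first bound. For the second, we have $Lr\ge z\sqrt\epsilon$ and $\ell r+\sqrt H\epsilon^{1/4}r\ge z\sqrt\epsilon$. The latter forces $\ell r\ge z\sqrt\epsilon/2$ or $Hr^2\ge z^2\sqrt\epsilon/4\ge z\sqrt\epsilon/2$.

Now take $r=\eta M/\sqrt m$. By the definition of $T_\star$,
\begin{equation}\label{eq:four}
\frac{\eta\epsilon T_\star}\Delta=L\eta+\frac{L\eta\sigma^2}{n\epsilon}+\frac{L\eta M}{m\sqrt\epsilon}+z .
\end{equation}

(a) The left side of~\eqref{eq:four} equals $c_0$, so each term on the right is at most $c_0$. If $c_0\le1/16$, then Lemma~\ref{lem:upper} applies, and~\eqref{eq:omega} gives $\Phi(\eta)\le(c_0+5c_0^2)\epsilon$. For small enough $c_0$ we obtain $R_T\le2\Delta/(\eta T)+\epsilon/2$. This is at most $\epsilon$ once $T\ge4\Delta/(\eta\epsilon)=4T_\star/c_0$.

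(b) For small enough $c_1$, Lemma~\ref{lem:lower} forces $L\eta<2$ and $\Delta/(\eta T)+\Phi(\eta)\le C\epsilon$. By~\eqref{eq:omega}, every term on the right of~\eqref{eq:four} is then bounded by an absolute constant. Hence $T\ge\Delta/(C\eta\epsilon)\ge cT_\star$. Decreasing $c_1$ if necessary completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here constants may depend on $L,\Delta,\sigma,M,H$. For Ring-SGD both errors in~\eqref{eq:descent} vanish, which gives the upper bound. Steps 1 and 2 in the proof of Lemma~\ref{lem:lower} hold for any doubly stochastic averaging, and they give the lower bound.

For SESGD and small $\epsilon$ we have $L_\epsilon=\sqrt H\epsilon^{1/4}$. So $T_\star$ has order
\[
T_{\rm ring}+m^{-1}\epsilon^{-3/2}+m^{-1/2}\epsilon^{-5/4}.
\]
The last term is the geometric mean of $\epsilon^{-1}$ and $m^{-1}\epsilon^{-3/2}$, so it can be dropped. Next, $T_{\rm ring}\ge2n^{-1/2}\epsilon^{-3/2}$, with equality up to a constant at $\epsilon=\epsilon_0/n$. This gives the ratio.

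For leave-one-out SESGD we have $\beta=0$ and $q=m-1$. Take $\eta=c'\min\{1,n\epsilon,\sqrt q\,\epsilon^{1/4}\}$ with $c'$ small. Then
\[
\eta/n\le c'\epsilon,\qquad\eta^2/(qn)\le c'^2\epsilon,\qquad\eta^4/q^2\le c'^4\epsilon .
\]
Lemma~\ref{lem:upper} gives $R_T\le2\Delta/(\eta T)+\epsilon/2$, which proves the upper bound. Conversely, Lemma~\ref{lem:lower} and~\eqref{eq:omega} force $\eta=O(\min\{1,n\epsilon,\sqrt q\,\epsilon^{1/4}\})$ and $T=\Omega(1/(\eta\epsilon))$.
\end{proof}

\subsection{Fixed Topologies}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Arrange the entries of $s$ uniformly at random. For row $a$ of $W$, fix $q$ seats that contain its support. Given the multiset of values in these seats, the conditional mean of $(Ws)_a$ is their average. Jensen's inequality gives $\E|(Ws)_a|\ge\kappa$. We may therefore fix an arrangement with $|Ws|_1\ge\kappa$.

Put $\mu=L/2000$ and $r=\eta M/4$, and define the centered arrays
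\[
x^*=rWs,\qquad g^*=(x^*-rs)/\eta,\qquad\theta=\tfrac14\Pi\sign(x^*).
\]
They satisfy $|x^*_i|\le r$, $|g^*_i|\le M/2$ and $|\theta_i|\le1/2$. Let $\operatorname{clip}$ be the projection onto $[-r,r]$, and set
\[
f_i'(x)=g_i^*+\mu(x-x_i^*)+\mu\theta_i\big(\operatorname{clip}(x)-x_i^*\big).
\]
Then $f'(x)=\mu x-\mu|x^*|_1/4$, so $f$ is quadratic. The slopes of each $f_i'$ lie in $[\mu/2,3\mu/2]$, and $|f_i'-f'|\le M/2+3\mu r\le M$. Started at the minimizer of $f$, the problem lies in $\mathcal P$.

The iteration is a contraction in the maximum norm, with factor at most $1-\eta\mu/2$. Its fixed point is $x^*$, since $W(x^*-\eta g^*)=rWs=x^*$. Thus $\bar x_t\to0$, and by~\eqref{eq:kappa},
\[
\lim_{T\to\infty}R_T=f'(0)^2\ge\Big(\frac{\mu\eta M\kappa}{16}\Big)^2\ge\frac{cL^2\eta^2M^2}q .
\]

For the last claim, Step 1 in the proof of Lemma~\ref{lem:lower} does not depend on $W$. It forces $\eta<2/L$ and, by~\eqref{eq:opt}, $T_0\ge\Delta/(4\eta\epsilon)$. The limit above forces $\eta\le C\sqrt{q\epsilon}/(LM)$. Combining the two inequalities completes the proof.
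\end{proof}

\end{document}
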